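# A short convergence proof of stochastic DCA for a large sum of DC functions, with application to multi-class logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic DCA minimizes an average of DC (difference of convex) functions while recomputing only a random batch of subgradients at each iteration. Le Thi, Le, Phan and Tran proved almost sure convergence theorems for this algorithm and for its inexact version. We give one short proof of both theorems. We show that the Fenchel–Young gaps of the stored subgradients are summable, and each assertion follows from this in a few lines. No martingale convergence theorem is used. The proof also shows that limit points are critical without any strong convexity. It therefore covers the application to multi-class logistic regression, where that hypothesis fails.

## 1. Introduction

This note concerns the minimization of a large sum of DC functions,

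$$
\min_{x\in\mathbb R^d}\Big\{F(x):=\frac1n\sum_{i=1}^n\big(g_i(x)-h_i(x)\big)\Big\}. \tag{1}
$$

Here each $g_i:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous, each $h_i:\mathbb R^d\to\mathbb R$ is convex, and $F\not\equiv+\infty$. Many sample average approximations and regularized learning problems have this form.

Write $F=G-H$, where $G$ and $H$ are the averages of the $g_i$ and of the $h_i$. The DC Algorithm (DCA; see Pham Dinh & Le Thi, 1997) takes $v^l\in\partial H(x^l)$ and obtains $x^{l+1}$ from the convex problem

$$
\min_{x\in\mathbb R^d}\ \{G(x)-\langle v^l,x\rangle\}. \tag{2}
$$

Each iteration costs $n$ subgradients. *Stochastic DCA* (SDCA) stores one subgradient of each $h_i$ and refreshes only a random batch of them. It was introduced for a special case by Le Thi et al. (2017). Le Thi et al. (2019), cited below as [LLPT], extended it to (1) and added an inexact version (ISDCA).

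Theorems 1 and 2 of [LLPT] state that, for these two algorithms, $F(x^l)$ converges almost surely. If all the $h_i$ are strongly convex, then almost surely the steps are also square summable and the limit points are critical. Each of the two proofs tracks the points at which the stored subgradients were computed and applies the supermartingale convergence theorem twice.

We know of no other proof of these theorems in their full generality. Later papers on stochastic DCA, such as Le Thi et al. (2022a,b), treat different schemes. The closest arguments concern the incremental method MISO. Mairal (2015, Section 3) shows that a surrogate value decreases along every sample path, and then takes expectations. Latafat et al. (2022) use the objective plus a sum of Bregman distances as a Lyapunov function. Both works assume exact steps and, in our notation, differentiable $h_i$.

We borrow pathwise descent from these two works. Our Lyapunov function is the nonsmooth form of formula (1.1) of Latafat et al. Related ideas appear in the duality theory of DCA (Pham Dinh & Le Thi, 1997), in the analysis of incremental EM by Neal & Hinton (1998), and in the gap analysis of deterministic DCA by Oikonomidis et al. (2025).

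Our observation is that a single quantity, the Fenchel–Young gap of a stored vector at the *current* iterate, suffices for the whole nonsmooth and inexact analysis. This gap is what a refresh reduces, and it is also the smallest $\epsilon$ for which the vector is an $\epsilon$-subgradient at that iterate. An old subgradient can thus be treated as an inexact one, and there is no need to remember where or how accurately it was computed.

Section 2 states and proves the convergence theorems. Section 3 applies them to multi-class logistic regression, and Section 4 concludes.

## 2. Convergence of stochastic DCA for a large sum of DC functions

We first fix notation. Let $\theta$ be a proper convex function on $\mathbb R^d$. Its modulus $\rho(\theta)$ is the supremum of the $\rho\ge0$ for which $\theta-\frac\rho2\|\cdot\|^2$ is convex. For $\epsilon\ge0$, we write $v\in\partial_\epsilon\theta(x)$ if

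$$
\theta(y)\ge\theta(x)+\langle v,y-x\rangle-\epsilon\qquad\text{for all }y,
$$

and we put $\partial\theta=\partial_0\theta$. The conjugate $\theta^*(v)=\sup_y\{\langle v,y\rangle-\theta(y)\}$ is lower semicontinuous, hence Borel. Directly from these definitions, the *Fenchel–Young gap* $\theta(x)+\theta^*(v)-\langle v,x\rangle$ is nonnegative, and

$$
v\in\partial_\epsilon\theta(x)\iff\theta(x)+\theta^*(v)-\langle v,x\rangle\le\epsilon. \tag{3}
$$

An $\epsilon$-solution of a minimization problem is a point whose value is within $\epsilon$ of the infimum. A point $x^*$ is *critical* for $F=G-H$ if $\partial G(x^*)\cap\partial H(x^*)\ne\emptyset$.

### 2.1. Stochastic DCA

**Algorithm 1 (SDCA, [LLPT]).** Take $x^0\in\mathbb R^d$ and $s_0=\{1,\dots,n\}$. For $l=0,1,\dots$:

1. Pick $v_i^l\in\partial h_i(x^l)$ for $i\in s_l$, and let $v_i^l=v_i^{l-1}$ for $i\notin s_l$. Put $v^l=\frac1n\sum_i v_i^l$.
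2. Let $x^{l+1}$ be a solution of (2).
3. Draw a random batch $s_{l+1}\subset\{1,\dots,n\}$.

Let $\mathcal F_l$ be the history before $s_l$ is drawn. It is generated by $x^0,\dots,x^l$ and by the $s_k$ and $v_i^k$ with $k<l$. Our only assumption on the sampling is that, for some $p>0$,

$$
\mathbb P(i\in s_l\mid\mathcal F_l)\ge p\qquad\text{for all }i\text{ and all }l\ge1. \tag{S}
$$

The setting of [LLPT], where each batch is a fresh uniform sample of size $b$, gives $p=b/n$.

**Theorem 1.** *Suppose that $\alpha^*=\inf F>-\infty$ and that (S) holds. With probability one, a sequence $\{x^l\}$ generated by SDCA has the following properties.*

*a) $\{F(x^l)\}$ converges to a finite limit.*

*b) If $\rho(H)>0$, then $\sum_{l\ge1}\|x^l-x^{l-1}\|^2<\infty$, and hence $\|x^l-x^{l-1}\|\to0$.*

*c) Every limit point of $\{x^l\}$ is a critical point of $F$.*

In [LLPT], both b) and c) assume $\min_i\rho(h_i)>0$. Since $\rho(H)\ge\min_i\rho(h_i)$, the statement above contains theirs. It is the case $\epsilon^l\equiv0$ of Theorem 2, which we prove directly.

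### 2.2. Inexact stochastic DCA

**Algorithm 2 (ISDCA, [LLPT]).** Run Algorithm 1 with possibly random tolerances $\epsilon^l\ge0$. In step 1, pick $v_i^l\in\partial_{\epsilon^l}h_i(x^l)$ for $i\in s_l$. In step 2, let $x^{l+1}$ be an $\epsilon^l$-solution of (2).

**Theorem 2.** *Suppose that $\alpha^*>-\infty$, that (S) holds, and that $\sum_l\epsilon^l<\infty$ almost surely. With probability one, a sequence generated by ISDCA has properties a), b) and c) of Theorem 1.*

Probability enters only through the following lemma, a known case of Lévy's conditional Borel–Cantelli lemma (see Freedman, 1973). We include a proof by weighting, in the spirit of Chen (1978).

**Lemma 1.** *For $l\ge1$, let $a_l\in[0,\infty)$ be $\mathcal F_l$-measurable, and let $\xi_l\in\{0,1\}$ be $\mathcal F_{l+1}$-measurable with $\mathbb E[\xi_l\mid\mathcal F_l]\ge p>0$. If $\sum_l\xi_la_l<\infty$ almost surely, then $\sum_la_l<\infty$ almost surely.*

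*Proof.* Replacing $a_l$ by $\min\{a_l,\frac12\}$ affects the convergence of neither series, so assume $a_l\le\frac12$. The weight $w_l=\prod_{k<l}(1-\xi_ka_k)$ is $\mathcal F_l$-measurable, and $\xi_la_lw_l=w_l-w_{l+1}$. Taking expectations of nonnegative series term by term gives

$$
p\,\mathbb E\sum_l a_lw_l\le\mathbb E\sum_l\xi_la_lw_l\le w_1=1.
$$

Thus $\sum_la_lw_l<\infty$ almost surely. Since $1-t\ge e^{-2t}$ on $[0,\frac12]$, we also have $\inf_lw_l\ge\exp(-2\sum_k\xi_ka_k)>0$ almost surely. ∎

*Proof of Theorem 2.* Consider the gaps of the stored vectors and their average:

$$
r_i^l(x)=h_i(x)+h_i^*(v_i^l)-\langle v_i^l,x\rangle\ge0,\qquad R^l=\frac1n\sum_{i=1}^n r_i^l.
$$

They are finite by (3), because each $v_i^l$ is an approximate subgradient of $h_i$ at some point. With a number $c^l$ independent of $x$,

$$
R^l(x)=H(x)-\langle v^l,x\rangle+c^l,\qquad F(x)+R^l(x)=G(x)-\langle v^l,x\rangle+c^l. \tag{4}
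$$

For $l\ge1$, put $\delta_i^l=r_i^{l-1}(x^l)$ and $\delta^l=R^{l-1}(x^l)$. These are the gaps at $x^l$ just before the refresh, so they are $\mathcal F_l$-measurable. Step 2 ensures that $F(x^l)$ is finite for $l\ge1$.

By step 1 and (3), $r_i^l(x^l)\le\epsilon^l$ for $i\in s_l$, while $r_i^l(x^l)=\delta_i^l$ for $i\notin s_l$. Hence

$$
R^l(x^l)\le\delta^l-\frac1n\sum_{i\in s_l}\delta_i^l+\epsilon^l. \tag{5}
$$

By step 2 and (4), $x^{l+1}$ minimizes $F+R^l$ up to $\epsilon^l$. Comparing it with $x^l$ and using (5) gives

$$
F(x^{l+1})+\delta^{l+1}\le F(x^l)+\delta^l-\frac1n\sum_{i\in s_l}\delta_i^l+2\epsilon^l. \tag{6}
$$

Thus, whenever $\sum_k\epsilon^k<\infty$, the sequence $F(x^l)+\delta^l+2\sum_{k\ge l}\epsilon^k$ decreases by at least $\frac1n\sum_{i\in s_l}\delta_i^l$ at step $l$. It is bounded below by $\alpha^*$. Therefore $F(x^l)+\delta^l$ converges and $\sum_l\sum_{i\in s_l}\delta_i^l<\infty$.

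For each $i$, apply Lemma 1 with $a_l=\delta_i^l$ and $\xi_l=\mathbf 1_{\{i\in s_l\}}$. Averaging over $i$, we get

$$
\sum_{l\ge1}\delta^l<\infty\qquad\text{almost surely}. \tag{7}
$$

Now fix a sample path on which $\sum_l\epsilon^l$ and $\sum_l\delta^l$ are finite. The rest of the proof is deterministic.

a) The sequence $F(x^l)+\delta^l$ converges and $\delta^l\to0$, so $F(x^l)$ converges.

b) Take $0<\rho<\rho(H)$. By (4), $R^l-\frac\rho2\|\cdot\|^2$ is convex, so

$$
0\le R^l\Big(\frac{x^l+x^{l+1}}2\Big)\le\frac{R^l(x^l)+R^l(x^{l+1})}2-\frac\rho8\|x^{l+1}-x^l\|^2.
$$

With (5), this gives $\frac\rho4\|x^{l+1}-x^l\|^2\le\delta^l+\epsilon^l+\delta^{l+1}$. The right side is summable.

c) For all $y\in\mathbb R^d$ and $l\ge1$,

$$
\begin{aligned}
G(y)&\ge G(x^l)+\langle v^{l-1},y-x^l\rangle-\epsilon^{l-1},\\
H(y)&\ge H(x^l)+\langle v^{l-1},y-x^l\rangle-\delta^l.
\end{aligned} \tag{8}
$$

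The first line is step 2. The second is the inequality $R^{l-1}(y)-R^{l-1}(x^l)\ge-\delta^l$, written out using (4).

Let $x^l\to x^*$ along a subsequence. The second line of (8) gives

$$
\|v^{l-1}\|\le\max_{\|u\|\le1}H(x^l+u)-H(x^l)+\delta^l.
$$

The right side is bounded along the subsequence, since the finite convex function $H$ is continuous. So $v^{l-1}\to v^*$ along a further subsequence. Pass to the limit in (8), using the lower semicontinuity of $G$ and the continuity of $H$. This yields $v^*\in\partial G(x^*)\cap\partial H(x^*)$. ∎

### 2.3. Comparison with earlier proofs

The proof uses only monotone convergence, the Bolzano–Weierstrass theorem and the continuity of finite convex functions. The table shows what it removes.

| | [LLPT] | This note |
|---|---|---|
| Exact and inexact schemes | two proofs | one proof |
| Supermartingale theorem | twice in each proof | not used; Lemma 1 gives (7) |
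| Points and tolerances of past refreshes | tracked for each $i$, with limit arguments for both | not introduced |
| Part b) | a second probabilistic estimate, and a lemma on $\epsilon$-subgradients | one midpoint inequality |
| Part c) | uses the estimate from b) and limits of all $n$ stored vectors | uses one limit, of their average, and is independent of b) |

The last row explains why strong convexity disappears from c). In [LLPT] it forces the old evaluation points to approach $x^l$. The inequalities (8) are already stated at $x^l$.

For part a) with exact steps, our argument is essentially Mairal's. For stationarity, he bounds the gradient of the surrogate error using its Lipschitz continuity, while Latafat et al. work with Legendre kernels and a Bregman–Moreau envelope on a product space. Here (8) takes the place of both arguments and needs no smoothness.

**Remark 1 (the exact case needs no lemma).** Let $\epsilon^l\equiv0$ and $F(x^0)<\infty$, with $x^0$ deterministic. Then $R^0(x^0)=0$, so $F(x^1)+\delta^1\le F(x^0)$. Summing (6) and taking expectations gives (7) at once, in the quantitative form

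$$
\sum_{l\ge1}\mathbb E\,\delta^l\le\frac{F(x^0)-\alpha^*}{p}.
$$

By (8), $\partial G(x^l)\cap\partial_{\delta^l}H(x^l)\neq\emptyset$, so $\delta^l$ measures criticality. For uniform batches of size $b$, its expectation averaged over the first $N$ iterations is at most $n(F(x^0)-\alpha^*)/(bN)$.

**Remark 2 (some probability is necessary).** With cyclic batches, all three assertions can fail, even for strongly convex $h_i$. Write $x=(u,z)\in\mathbb R^2$, let $g_1=g_2$ be the indicator function of the segment $[-3,3]\times\{0\}$, and take

$$
h_1=2(u+z)^2+z^2,\qquad h_2=(u-2z)^2+z^2,\qquad x^0=(0,1).
$$

For odd $l$, put $x^l=(1,0)$ and $s_l=\{1\}$. For even $l\ge2$, put $x^l=(-2,0)$ and $s_l=\{2\}$. The first coordinates of $v_1^l$ and $v_2^l$ are always $4$ and $-4$. Every point of the segment therefore solves (2), and this is a valid run.

Yet $F(x^l)$ alternates between $-3/2$ and $-6$, and $\|x^{l+1}-x^l\|=3$ for $l\ge1$. At both limit points $\partial G=\{0\}\times\mathbb R$ while $\partial H/\partial u=3u\ne0$, so neither is critical.

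**Remark 3 (finiteness of the $h_i$).** This assumption is also used in the proof of c) in [LLPT], and it cannot be dropped. Take $n=1$, $H(x)=x\log x$ on $[0,1]$ and $+\infty$ elsewhere, and $G(x)=H(x)+x$, with the convention $\infty-\infty=\infty$. From $x^0=\frac12$, the iterates satisfy $x^{l+1}=x^l/e$ and tend to $0$, where $\partial H$ is empty.

## 3. Application to group variable selection in multi-class logistic regression

Let $\ell_i(W,\beta)\ge0$ be the multinomial logistic loss of the $i$-th observation, with weights $W\in\mathbb R^{d\times Q}$ and intercepts $\beta\in\mathbb R^Q$. Let $L$ be a common Lipschitz constant of the gradients $\nabla\ell_i$. To select rows of $W$, [LLPT] apply SDCA to

$$
\begin{aligned}
g_i(W,\beta,t)&=\frac\mu2\|(W,\beta)\|^2+\chi_\Omega(W,\beta,t),\\
h_i(W,\beta,t)&=\frac\mu2\|(W,\beta)\|^2-\ell_i(W,\beta)-\lambda\sum_{j=1}^d\eta(t_j).
\end{aligned} \tag{9}
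$$

Here $\mu>L$, $\lambda>0$, and $\chi_\Omega$ is the indicator function of $\Omega=\{\|W_{j,:}\|_q\le t_j\text{ for all }j\}$, with $q\in\{1,2,\infty\}$. The penalty is $\eta(s)=1-e^{-\alpha s}$ or $\eta(s)=\min\{1,\alpha s\}$, with $\alpha>0$.

For either penalty, $h_i$ stays bounded as $t_1\to+\infty$ with the other variables fixed. Hence $\rho(h_i)=0$, and the criticality statement of [LLPT] does not apply to (9) as written. Theorem 1 above does apply.

**Corollary 1.** *Let SDCA be applied to (9) with batches satisfying (S). Almost surely, the objective values converge and every limit point of the iterates is critical.*

*Proof.* The set $\Omega$ is nonempty, closed and convex, so the common function $g_i$ is proper, convex and lower semicontinuous. Each $h_i$ is finite, and it is convex because $\mu>L$ and $\eta$ is concave. On $\Omega$ we have $t_j\ge0$, so $F\ge0$. Apply Theorem 1 a) and c). ∎

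## 4. Conclusion

The convergence theorems for SDCA and ISDCA both follow from the descent inequality (6). It makes the sampled Fenchel–Young gaps summable, and random sampling then makes all the gaps summable. Convergence of the values, square summability of the steps and criticality of the limit points are three separate deterministic consequences. Only the second needs strong convexity, and only of the average $H$.

## References

Chen, L. H. Y. (1978). A short note on the conditional Borel–Cantelli lemma. *Annals of Probability*, 6, 699–700.

Freedman, D. (1973). Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *Annals of Probability*, 1, 910–925.

Latafat, P., Themelis, A., Ahookhosh, M., & Patrinos, P. (2022). Bregman Finito/MISO for nonconvex regularized finite sum minimization without Lipschitz gradient continuity. *SIAM Journal on Optimization*, 32. arXiv:2102.10312.

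Le Thi, H. A., Le, H. M., Phan, D. N., & Tran, B. (2017). Stochastic DCA for the large-sum of non-convex functions problem and its application to group variable selection in classification. *Proceedings of the 34th International Conference on Machine Learning*, PMLR 70, 3394–3403.

[LLPT] Le Thi, H. A., Le, H. M., Phan, D. N., & Tran, B. (2019). Stochastic DCA for minimizing a large sum of DC functions with application to multi-class logistic regression. arXiv:1911.03992. Journal version: *Neural Networks*, 132 (2020), 220–231. Our comparisons refer to the arXiv text.

Le Thi, H. A., Huynh, V. N., Pham Dinh, T., & Luu, H. P. H. (2022a). Stochastic difference-of-convex-functions algorithms for nonconvex programming. *SIAM Journal on Optimization*, 32. arXiv:1911.04334.

Le Thi, H. A., Luu, H. P. H., Le, H. M., & Pham Dinh, T. (2022b). Stochastic DCA with variance reduction and applications in machine learning. *Journal of Machine Learning Research*, 23(206), 1–44.

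Mairal, J. (2015). Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM Journal on Optimization*, 25, 829–855.

Neal, R. M., & Hinton, G. E. (1998). A view of the EM algorithm that justifies incremental, sparse, and other variants. In M. I. Jordan (Ed.), *Learning in Graphical Models* (pp. 355–368). Kluwer.

Oikonomidis, K., Laude, E., & Patrinos, P. (2025). Forward-backward splitting under the light of generalized convexity. arXiv:2503.18098.

Pham Dinh, T., & Le Thi, H. A. (1997). Convex analysis approach to DC programming: Theory, algorithms and applications. *Acta Mathematica Vietnamica*, 22, 289–355.
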